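# Exact Recovery and Collapse in Convex Camera Location Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the ShapeFit algorithm recovers camera locations from randomly corrupted pairwise directions and when it collapses. For Gaussian locations, an Erdős–Rényi graph and a broad class of isotropic errors, there are two sharp thresholds with explicit constants. Above the first, recovery is exact. Between the two, the error tends to zero. Below the second, almost all cameras are placed at the same point. For any fixed fraction of uniform outliers, the thresholds coincide at an expected degree of order $\log^2 n$, and the output jumps from the ground truth to a configuration in which $n-1$ of the $n$ cameras coincide. In the same model, the Least Unsquared Deviations (LUD) algorithm never collapses, but it is always biased. This explains a difference between the two algorithms for which Lerman, Shi and Zhang gave a heuristic account. Adding one convex term to ShapeFit removes the collapse without introducing asymptotic bias.

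## 1 Introduction

A global Structure from Motion pipeline first orients the cameras and then locates them. The input of the second step is a graph $G([n],E)$ with a unit vector $\gamma_{ij}=-\gamma_{ji}$ on each edge. This vector estimates the direction $\gamma^*_{ij}=(t_i^*-t_j^*)/\|t_i^*-t_j^*\|$ between two unknown locations in $\mathbb R^3$. For a configuration $t=(t_1,\dots,t_n)$, write $t_{ij}=t_i-t_j$ and

$$R(t)=\sum_{ij\in E}\|\gamma_{ij}\times t_{ij}\|,\qquad L(t)=\sum_{ij\in E}\langle\gamma_{ij},t_{ij}\rangle. \tag{1}$$

We call $t$ *centered* if $\sum_i t_i=0$. The two best known convex solvers are ShapeFit [7],

$$\text{minimize } R(t)\quad\text{over centered } t \text{ with } L(t)=1, \tag{2}$$

and LUD [13],

$$\text{minimize } \Phi(t)=\sum_{ij\in E}\min_{\alpha\ge1}\|t_{ij}-\alpha\gamma_{ij}\|\quad\text{over centered } t. \tag{3}$$

The objectives are similar, but the algorithms fail differently. As the data deteriorate, ShapeFit stays accurate for longer and then breaks down abruptly. LUD loses accuracy earlier and then degrades slowly [6, 11, 15]. We analyze this phenomenon in a model that contains the synthetic models in which it was observed.

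**The isotropic model:** The locations $t_1^*,\dots,t_n^*$ are i.i.d. $N(0,I)$. The graph is drawn independently from $G(n,p)$, and $D=(n-1)p$ is its expected degree. Independently for each pair $i<j$,

$$\gamma_{ij}=\cos\Theta_{ij}\,\gamma^*_{ij}+\sin\Theta_{ij}\,w_{ij}. \tag{4}$$

The angles $\Theta_{ij}\in[0,\pi)$ are i.i.d. copies of a variable $\Theta$ and are independent of the locations and the graph. Given all of these, $w_{ij}$ is a uniform unit vector orthogonal to $\gamma_{ij}^*$. Only the directions on $E$ are observed. Set

$$\begin{gathered} m=\mathbb E\cos\Theta,\qquad s=\mathbb E\sin\Theta,\qquad \theta=\Pr(\Theta=0),\\ \kappa=\mathbb E[1/\sin\Theta;\ \Theta>0],\qquad \sigma^2=\mathbb E(m\sin\Theta-s\cos\Theta)^2.\end{gathered} \tag{5}$$

Both $p$ and the law of $\Theta$ may depend on $n$. We assume throughout that $m>0$ and that, for a fixed constant $K$,

$$s,\sigma\ge \frac1K,\qquad \Pr(0<\sin\Theta\le\tau)\le K\tau^2\ \text{ for all }\tau>0,\qquad \frac{m^2D}{\log n}\to\infty. \tag{6}$$

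The main example is *uniform corruption*. Each direction is exact with probability $1-q$ and uniform on $S^2$ with probability $q$, where $q$ is bounded away from zero. Then

$$m=\theta=1-q,\quad s=\frac{\pi q}4,\quad \kappa=\frac{\pi q}2,\quad \sigma^2=\frac23q(1-q)^2+\frac{\pi^2q^2(3-2q)}{48}.$$

The first two conditions of (6) also hold for the noise models of [6] and [11] at any fixed positive noise level, with or without uniform outliers.

**The problem:** Let $t^\circ$ be the centered translate of $t^*$, and let $\|t\|_2^2=\sum_i\|t_i\|^2$. We measure the error of a centered configuration by

$$\operatorname{NRMSE}(t)=\min_{\lambda\ge0}\frac{\|\lambda t-t^\circ\|_2}{\|t^\circ\|_2}\in[0,1].$$

We ask for which parameters the error of each algorithm is zero or tends to zero, and what the algorithm returns otherwise.

### 1.1 Previous Works

The existing exact recovery theorems for (2) and (3) allow adversarial corruption of at most $\epsilon_bn$ edges at each vertex. Hand, Lee and Voroninski [7] treated ShapeFit with $\epsilon_b=O(p^5/\log^3n)$. Lerman, Shi and Zhang [11] treated LUD with $\epsilon_b=O(p^{7/3}/\log^{9/2}n)$. Building on [16], Li, Shi and Lerman [12] reached $\epsilon_b=O(p/\sqrt{\log n})$ with a method based on triangles. All three results require a vanishing fraction of corrupted edges and an expected degree of at least $\sqrt n$.

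For random corruption, Chen, Wang and Shi [4] recover the directions when $np^2(1-q)^2\gtrsim\log n$. They use additional keypoint data, and they also need an expected degree above $\sqrt n$. For the different problem of rotation synchronization, Wang and Singer [18] proved that an unsquared convex program tolerates a constant fraction of random outliers.

The failure of location solvers is less well understood. Collapsed solutions are a familiar defect of least squares methods, and they motivated the constraints of [13, 14]. Goldstein et al. [6] documented the abrupt transition of ShapeFit. Zhuang, Cheong and Lee [19] argued that the constraint of LUD shrinks long edges. Lerman, Shi and Zhang [11, Section 1.1] pointed out that the difference between the two algorithms lacked a careful explanation. They suggested that ShapeFit collapses into clusters because its constraint is only global, while LUD distorts the configuration by stretching short edges. We know of no earlier theorem that establishes either effect in this model.

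### 1.2 This Work

For $r>0$ define

$$g_0(r)=\sqrt{\frac\pi2}\,\frac{m\theta}{r},\qquad g(r)=g_0(r)+\frac{m\kappa}{2r^2}, \tag{7}$$

and

$$D_{\rm ex}=\frac{2\sigma^2\log^2n}{\pi m^2\theta^2},\qquad D_{\rm col}=\max_{r>0}\frac{\sigma^2(2\log n-r^2)}{g(r)^2}. \tag{8}$$

We set $D_{\rm ex}=\infty$ if $\theta=0$. Replacing $g$ by $g_0$ in the second formula gives the first, so $D_{\rm col}\le D_{\rm ex}$. We write "w.h.p." for "with probability tending to 1 as $n\to\infty$".

**Theorem 1.** *Assume the isotropic model with (6), and fix $0<\epsilon\le1/10$. The following hold w.h.p.*

1. *If $D\ge(1+\epsilon)D_{\rm ex}$, then ShapeFit has a unique solution, which is a positive multiple of $t^\circ$. If $D\le(1-\epsilon)D_{\rm ex}$, then no multiple of $t^\circ$ is a solution.*
2. *If $D\ge(1+\epsilon)D_{\rm col}$, then every solution has $\operatorname{NRMSE}=o(1)$.*
3. *If $D\le(1-\epsilon)D_{\rm col}$, then every solution places all but at most $n^\epsilon$ cameras at a single point and has $\operatorname{NRMSE}=1-o(1)$. If also $p\le n^{-\epsilon}$, then exactly $n-1$ cameras are placed at that point.*

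The table gives the thresholds, up to factors $1+o(1)$, in three cases.

| Errors | $D_{\rm ex}$ | $D_{\rm col}$ |
|---|---|---|
| Uniform corruption, fixed $q\in(0,1)$ | $\left(\frac{4q}{3\pi(1-q)^2}+\frac{\pi q^2(3-2q)}{24(1-q)^4}\right)\log^2n$ | same as $D_{\rm ex}$ |
| Uniform corruption, $1-q=o(\log^{-1/2}n)$ | $\frac{\pi\log^2n}{24(1-q)^4}$ | $\frac{32\log^3n}{81(1-q)^2}$ |
| Noise on every edge ($\theta=0$) | $\infty$ | $\frac{128\sigma^2}{27m^2\kappa^2}\log^3n$ |

Thus ShapeFit corrects any fixed fraction of random outliers on graphs of polylogarithmic degree. On dense graphs, it remains exact until the fraction of correct directions falls to order $n^{-1/4}\log^{1/2}n$. When the law of $\Theta$ is fixed, the condition $p\le n^{-\epsilon}$ in part 3 holds automatically.

To describe LUD, let $\Gamma_i=\frac1{n-1}\sum_{j\ne i}\gamma^*_{ij}$. This vector is known in statistics as the *spatial rank* of $t_i^*$ [3, 8].

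**Theorem 2.** *Assume the isotropic model with (6). There is $c=c(K)>0$ such that w.h.p. every solution $\hat t$ of LUD has the following properties.*

1. *We have $\langle\hat t,\Gamma\rangle\ge c\|\hat t\|_2\|\Gamma\|_2>0$, and no ball of radius $c\|\hat t\|_2/\sqrt n$ contains more than $(1-c)n$ of the points $\hat t_i$.*
2. *We have $\operatorname{NRMSE}(\hat t)\ge c$.*
3. *Suppose that $m\to0$ and $\mathbb E\cos^2\Theta\to1/3$, as happens when the fraction of uniform outliers tends to 1. Then $\|\hat t-\frac32m\Gamma\|_2=o(m\sqrt n)$ and*

$$\operatorname{NRMSE}(\hat t)=\Big(1-\frac2{3\sqrt3-\pi}\Big)^{1/2}+o(1)\approx0.163.$$

Above $D_{\rm col}$, ShapeFit is therefore more accurate than LUD. Below $D_{\rm col}$, ShapeFit collapses and LUD does not. In the regime of part 3, the error of ShapeFit jumps from 0 to 1 while that of LUD stays near $0.163$. The next theorem shows that a convex program can avoid both defects without knowing the law of the errors.

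**Theorem 3.** *Assume the isotropic model with (6). Replace the objective of (2) by*

$$R(t)+\tau D\sqrt n\,\|t\|_2,\qquad \tau=\log^{-1/4}n+(D^{-1}\log n)^{1/2}.$$

*Then w.h.p. every solution has $\operatorname{NRMSE}=o(1)$.*

Our theorems concern random errors, so they complement the adversarial guarantees of [7, 11, 12] without implying them. They are also asymptotic. In particular, the constant in Theorem 2 can be very small when the errors are mild, and LUD may then be exact for moderate $n$.

Section 2 proves Theorem 1 from two intermediate theorems, which are established in Sections 3 and 4. Section 5 proves Theorems 2 and 3.

## 2 Proof of Theorem 1

The proof shows that the behavior of ShapeFit is decided by individual cameras. A camera at a large distance $r$ from the origin sees most of the others within an angle of order $1/r$. It is therefore held only weakly in the radial direction, by an average force of about $Dg(r)$. The errors on its edges exert a random radial force with standard deviation about $\sigma\sqrt D$. Collapse occurs when the random force exceeds the average one at some camera. Infinitesimal motions are resisted only by the exact edges, so $g_0$ replaces $g$ in the condition for exact recovery.

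Section 2.1 reformulates ShapeFit. Section 2.2 reduces its objective to contributions of single cameras, and Section 2.3 estimates these contributions. Section 2.4 concludes the proof.

We use the notation

$$\ell=\log n,\qquad \omega=\sqrt{D\ell},\qquad r_i=\|t_i^*\|,\qquad e_i=t_i^*/r_i,\qquad \|t\|_1=\sum_i\|t_i\|.$$

By (6), $\omega=o(mD)$ and $\sqrt D+\ell=o(\omega)$. The configuration $t_V$ equals $t$ on $V$ and zero elsewhere. The adjacency matrix is $A$, and $j\sim i$ means $ij\in E$. Positive constants $c,C$ may change from line to line and depend only on $K$ and on their subscripts. All $o(\cdot)$ terms are uniform over the cameras and configurations under discussion.

We use Bernstein's inequality in the following form. If $X$ is a sum of independent centered variables that are bounded by $B$ and have total variance at most $v$, then

$$\Pr\big(|X|>C(\sqrt{vy}+By)\big)\le2e^{-y}\qquad\text{for all } y>0. \tag{9}$$

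W.h.p. all degrees are at most $2D$, and

$$\|A-\mathbb EA\|\le C\sqrt D,\quad 1+\max_ir_i\le2\sqrt\ell,\quad \sum_i(1+r_i)^{10}\le Cn,\quad \Big\|\sum_it_i^*\Big\|=o(n),\quad \|t^\circ\|_1\ge cn. \tag{10}$$

The operator norm bound holds whenever $D\ge\log n$ (see [5] and [10, Theorem 5.2]). The other bounds are elementary. We work on the intersection of these events with the finitely many high probability events invoked below.

### 2.1 Reformulation of the Problem

An *edge sum* is a function $H(t)=\sum_{ij\in E}h_{ij}(t_{ij})$ whose costs satisfy $h_{ij}(0)=0$ and $h_{ji}(z)=h_{ij}(-z)$. We write

$$H_i(v)=\sum_{j\sim i}h_{ij}(v)$$

for its value when camera $i$ is at $v$ and all other cameras are at the origin. If a cost $h$ is $\Lambda$-Lipschitz, then

$$|h(a-b)-h(a)-h(-b)|\le2\Lambda\min(\|a\|,\|b\|). \tag{11}$$

Besides $R$ and $L$, we use the edge sums

$$F=mR-sL,\qquad F'(y)=\lim_{\delta\downarrow0}\frac{F(t^*+\delta y)-F(t^*)}\delta,$$

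with costs $f_{ij}$ and $f'_{ij}$. The costs of all four sums are convex, positively homogeneous and 2-Lipschitz. For these sums, $\bar H$ and $\bar H_i$ denote conditional expectations given the locations. For a linear combination, even one with random coefficients, the bar denotes the same combination of conditional expectations.

The following lemma is proved in Appendix A.

**Lemma 1.** *Condition on the locations, and let $z\neq0$ make the angle $\phi\in[0,\pi]$ with $\gamma_{ij}^*$. Then $\mathbb E\gamma_{ij}=m\gamma^*_{ij}$, $\mathbb E\|\gamma_{ij}\times z\|\ge c\|z\|$ and $\mathbb Ef_{ij}(z)=m\|z\|\psi(\phi)$, where*

$$\psi(\phi)\ge c\phi^2,\qquad \psi(\phi)=\theta\sin\phi+\frac\kappa4\sin^2\phi+O(\phi^{9/4}). \tag{12}$$

*Moreover, $c\le\kappa\le C$.*

In particular, $\bar F\ge0=\bar F(t^*)$, and $\mathbb Ef_{ij}$ is $2m$-Lipschitz. Dominated convergence gives

$$\mathbb Ef'_{ij}(z)=m\theta\,\|\gamma^*_{ij}\times z\|. \tag{13}$$

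Section 2.2 shows that $R$ is positive on nonzero centered configurations and that $L(t^*)>0$. Up to positive scaling, the solutions of ShapeFit are then the centered maximizers of $L/R$, or equivalently of $-F/R$. Define

$$\hat\delta=\max_{t\ne0\text{ centered}}\frac{-F(t)}{R(t)},\qquad \delta^*=\frac{-F(t^*)}{R(t^*)},\qquad \hat H=F+\hat\delta R. \tag{14}$$

Then $\hat H\ge0$ everywhere. Its nonzero centered zeros are exactly the positive multiples of the solutions of ShapeFit.

### 2.2 Reduction to Single Cameras

The fluctuation of an edge sum at its worst camera has order $\omega$. The next theorem, proved in Section 3, says that the fluctuation of the interactions between cameras is of smaller order, uniformly over all configurations.

**Theorem 4.** *W.h.p. there is a set $T_0$ with $|T_0|\le n/\ell^3$ such that the following hold for $H\in\{R,L,F'\}$.*

1. *For all $i$ and $v$, $|H_i(v)-\bar H_i(v)|\le C\omega\|v\|$. For $i\notin T_0$, the bound improves to $C\omega\ell^{-1/4}\|v\|$.*
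2. *For all $t$,*

$$\Big|H(t)-\bar H(t)-\sum_i\big(H_i(t_i)-\bar H_i(t_i)\big)\Big|\le C(\sqrt D+\ell)\|t\|_1. \tag{15}$$

It follows that $|H(t)-\bar H(t)|\le C\omega\|t\|_1$ for these sums and for $F$. For centered $t$, Jensen's inequality gives $\sum_{i<j}\|t_{ij}\|\ge n\|t\|_1/2$. Together with Lemma 1, these facts yield

$$cD\|t\|_1\le R(t)\le2D\|t\|_1,\qquad R_i(v)\ge cD\|v\|,\qquad |L(t)|\le2mD\|t\|_1, \tag{16}$$

where only the first inequality requires $t$ to be centered.

The variable $F(t^*)=\sum_{ij\in E}\|t_{ij}^*\|(m\sin\Theta_{ij}-s\cos\Theta_{ij})$ has mean zero and variance $O(nD)$. Hence w.h.p. $|F(t^*)|\le n\sqrt D$. Using also $\bar F\ge0$, we obtain

$$|\delta^*|\le \frac C{\sqrt D},\qquad \delta^*\le\hat\delta\le \frac{C\omega}D=o(m),\qquad L(t^*)=\frac{m+\delta^*}sR(t^*)\ge cmDn. \tag{17}$$

Now let $H$ be a linear combination of $R,L,F'$ with bounded coefficients, and suppose that its expected costs are $\Lambda$-Lipschitz. For every $T\supseteq T_0$ and every $t$,

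$$H(t)\ge\sum_{i\in T}H_i(t_i)+\bar H(t_{T^c})-\big(o(\omega)+2\Lambda p|T|\big)\|t\|_1. \tag{18}$$

Indeed, Theorem 4 gives $H(t)\ge\bar H(t)+\sum_{i\in T}(H_i(t_i)-\bar H_i(t_i))-o(\omega)\|t\|_1$. Only pairs that meet $T$ contribute to $\bar H(t)-\sum_{i\in T}\bar H_i(t_i)-\bar H(t_{T^c})$. By (11), a pair $ij$ with $i\in T$ contributes at most $2\Lambda p\|t_j\|$ in absolute value. This proves (18).

We control the expected sums by a quantitative form of parallel rigidity, proved in Appendix B.

**Lemma 2.** *W.h.p., for every $V\subseteq[n]$ with $|V^c|\le n/\ell$ and every $t$, there are $\lambda\in\mathbb R$ and $b\in\mathbb R^3$ such that*

$$\sum_{i\in V}\frac{\|t_i-\lambda t_i^*-b\|}{1+r_i}\le\frac Cn\sum_{i,j\in V,\ i<j}\|\gamma^*_{ij}\times t_{ij}\|.$$

**Corollary 1.** *Suppose that $t$ is centered, $\|t\|_2=O(\sqrt n)$ and $\bar F(t)=o(mDn)$. Then $\lambda=L(t)/L(t^*)$ is $O(1)$, and*

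$$\sum_i(1+r_i)^2\|t_i-\lambda t_i^*\|=o(n).$$

*Proof.* By (12) and the Cauchy–Schwarz inequality, $\sum_{i<j}\|\gamma^*_{ij}\times t_{ij}\|=o(n^2)$. Lemma 2 gives $\lambda'$ and $b$ such that $d_i=\|t_i-\lambda't_i^*-b\|$ satisfies $\sum_id_i/(1+r_i)=o(n)$.

Two fixed disjoint closed balls each contain at least $cn$ cameras. Each therefore contains a camera with $\|\lambda't_i^*+b\|=O(1)$. Hence $\lambda'$ and $b$ are $O(1)$, and $\|d\|_2=O(\sqrt n)$. By (10),

$$\sum_i(1+r_i)^2d_i\le\Big(\sum_i\frac{d_i}{1+r_i}\Big)^{1/2}\Big(\sum_i(1+r_i)^5d_i\Big)^{1/2}=o(n).$$

Since $t$ is centered, $b=o(1)$. Finally, (16) gives $L(t)=\lambda'L(t^*)+o(mDn)$, so $\lambda'=\lambda+o(1)$ by (17). ∎

### 2.3 The Contribution of a Single Camera

The random radial force on camera $i$ is

$$\xi_i=\sum_{j\sim i}(m\sin\Theta_{ij}-s\cos\Theta_{ij}).$$

It has mean zero and variance $\sigma^2D$, and the family $(\xi_i)$ is independent of the locations. Given $\rho>0$, a camera $i$ and a unit vector $v$, we call $(i,v)$ *radial* if $r_i\ge1/\rho$ and $v$ is within distance $\rho$ of $e_i$ or $-e_i$. The next theorem and lemma are proved in Section 4.

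**Theorem 5.** *For every fixed $\eta\in(0,1)$ there are $\rho,c_\eta>0$ such that w.h.p. the following hold for all $i$ and all unit vectors $v$.*

1. *If $(i,v)$ is not radial, then $F_i(v)\ge c_\eta mD-C\omega$ and $F'_i(v)\ge c_\eta m\theta D-C\omega$.*
2. *If $(i,v)$ is radial, then $|R_i(v)-sD|\le\eta D$ and*

$$F_i(v)\ge(1-\eta)Dg(r_i)-|\xi_i|-\eta\omega, \tag{19}$$

$$F_i(e_i)\le(1+\eta)Dg(r_i)+\xi_i+\eta\omega. \tag{20}$$

*Inequalities (19) and (20) also hold with $F'$ and $g_0$ in place of $F$ and $g$.*

Set $\alpha_i=r_i/\sqrt\ell$ and $\beta_i=\xi_i/(\sigma\omega)$. The extremes of the points $(\alpha_i,\beta_i)$ are governed by the circle of radius $\sqrt2$.

**Lemma 3.** *For every fixed $0<\eta\le1/20$, the following hold w.h.p.*

1. *For all $i$, $\alpha_i^2+\beta_i^2\le2(1+\eta)^2$.*
2. *For all $\alpha,\beta\ge0$ with $\alpha^2+\beta^2\le2-\eta$, some camera $k$ has $\alpha_k\ge\alpha$ and $\beta_k\le-\beta$.*
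3. *The set $S_\eta=\{i:\alpha_i^2+\beta_i^2>2-2\eta\}$ has at most $n^{2\eta}$ elements, and every vertex has $o(\omega)$ neighbors in it. If $p\le n^{-3\eta}$, then $S_\eta$ contains no edge.*

**Corollary 2.** *The following hold w.h.p.*

1. *If $D\ge(1+\epsilon)D_{\rm col}$, then $Dg(1+r_i)\ge c\omega$ and $F_i(v)\ge c_\epsilon Dg(1+r_i)\|v\|$ for all $i$ and $v$.*
2. *If $D\le(1-\epsilon)D_{\rm col}$, then $Dg(\sqrt\ell)\le C\omega$, and $F_k(e_k)\le-c_\epsilon\omega$ for some $k$.*

*Both statements also hold with $F',g_0,D_{\rm ex}$ in place of $F,g,D_{\rm col}$.*

*Proof.* The function $g$ is decreasing, and $g(ar)\ge a^{-2}g(r)$ for $a\ge1$. By (8),

$$Dg(\alpha\sqrt\ell)\ge\sqrt{D/D_{\rm col}}\;\sigma\omega\sqrt{2-\alpha^2}\qquad\text{for }0<\alpha\le\sqrt2, \tag{21}$$

with equality at some $\alpha_*$. At that point, differentiation gives $\alpha_*^2/(2-\alpha_*^2)=-rg'(r)/g(r)\in[1,2]$, where $r=\alpha_*\sqrt\ell$. Thus $1\le\alpha_*^2\le4/3$. We take $\eta$ small in terms of $\epsilon$ and $K$.

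Suppose that $D\ge(1+\epsilon)D_{\rm col}$. Taking $\alpha=1$ in (21) and using (10) gives $Dg(1+r_i)\ge\sigma\omega/4$. For nonradial pairs, the claim follows from Theorem 5, because $\omega=o(mD)$ and $g(1+r_i)\le Cm$. For radial pairs, Lemma 3(1) and (21) with $\alpha=\alpha_i/(1+\eta)$ give

$$|\xi_i|\le(1+\eta)^3(1+\epsilon)^{-1/2}Dg(r_i).$$

The claim then follows from (19).

Suppose that $D\le(1-\epsilon)D_{\rm col}$. Equality in (21) at $\alpha_*$ gives $Dg(\sqrt\ell)\le C\omega$. By Lemma 3(2), some $k$ has $\alpha_k\ge\alpha_*$ and $\beta_k\le-(2-\eta-\alpha_*^2)^{1/2}$. By (20),

$$\frac{F_k(e_k)}\omega\le\sigma(1+\eta)\sqrt{(1-\epsilon)(2-\alpha_*^2)}-\sigma\sqrt{2-\eta-\alpha_*^2}+\eta\le-c_\epsilon.$$

The proof for $F'$ is the same. In its first part, the required relation $\omega=o(m\theta D)$ follows from $Dg_0(\sqrt\ell)\ge\sigma\omega$. If $\theta=0$, only the second part applies, and we take $\alpha_*=1$. ∎

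### 2.4 Conclusion of Theorem 1

#### 2.4.1 Exact Recovery

Let $H^*=F+\delta^*R$. This function is convex because $m+\delta^*>0$. It is also positively homogeneous and translation invariant, and $H^*(t^*)=0$. Let $J$ be its directional derivative at $t^*$. These properties imply that $H^*\ge J$ and that $J(t)=J(t-\lambda t^*-b)$ for every $\lambda\in\mathbb R$ and every translation $b$. By (17),

$$|J(y)-F'(y)|\le2D|\delta^*|\,\|y\|_1=o(\omega)\|y\|_1.$$

If $D\le(1-\epsilon)D_{\rm ex}$, Corollary 2 provides a direction in which $J$ is negative. Then $H^*$ takes negative values, so $t^\circ$ does not maximize $L/R$. No multiple of $t^\circ$ solves (2).

Suppose that $D\ge(1+\epsilon)D_{\rm ex}$. Then $B=m\theta D/\sqrt\ell$ satisfies $B\ge c\omega$. Given $t$, apply Lemma 2 with $V=T_0^c$, and put $y=t-\lambda t^*-b$. By (10) and (13), $\bar F'(y_V)\ge cB\|y_V\|_1$. By Corollary 2, $F_i'(y_i)\ge c_\epsilon B\|y_i\|$ for every $i$.

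Apply (18) to $F'$ with $T=T_0$ and $\Lambda=m\theta$. The error coefficient is $o(B)$, so

$$H^*(t)\ge J(y)\ge c_\epsilon B\|y\|_1.$$

Hence $H^*\ge0$ and $\hat\delta=\delta^*$. Every zero of $\hat H$ has $y=0$. The unique solution of (2) is therefore $t^\circ/L(t^*)$.

#### 2.4.2 Approximate Recovery

Suppose that $D\ge(1+\epsilon)D_{\rm col}$. Let $t$ be a solution, rescaled so that $\|t\|_1=n$, and put $a_i=\|t_i\|$. We first show that a few cameras cannot carry a substantial part of $\|t\|_2$.

Corollary 2 and (17) give $\hat H_i(t_i)\ge c_\epsilon Dg(1+r_i)a_i$. Moving camera $i$ to the origin cannot decrease $\hat H$. Since $L$ is linear, (11) implies

$$0\ge\hat H(t)-\hat H(t_{[n]\setminus\{i\}})\ge\hat H_i(t_i)-2(m+\hat\delta)(Aa)_i.$$

Therefore

$$a_i\le\frac{C_\epsilon m}{Dg(1+r_i)}\Big(pn+\big|((A-\mathbb EA)a)_i\big|\Big).$$

For the first term, use $m/g(1+r_i)\le C(1+r_i)^2$. For the second, use $Dg(1+r_i)\ge c\omega$ and (10). We obtain

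$$a_i\le C_\epsilon(1+r_i)^2+z_i,\qquad \|z\|_2\le C_\epsilon\ell^{-1/2}\|a\|_2.$$

Thus $\|t\|_2=O(\sqrt n)$ and $\|z\|_2=o(\sqrt n)$.

Next, $\bar F(t)\le-\hat\delta R(t)+C\omega n=o(mDn)$, so Corollary 1 applies. Its scale $\lambda$ is positive, and it is bounded away from zero because $\|t\|_1=n$. The errors $d_i=\|t_i-\lambda t_i^*\|$ also satisfy $d_i\le C_\epsilon(1+r_i)^2+z_i$. Hence

$$\sum_id_i^2\le C_\epsilon\sum_i(1+r_i)^2d_i+\|d\|_2\|z\|_2=o(n).$$

This proves part 2.

#### 2.4.3 Collapse

Suppose that $D\le(1-\epsilon)D_{\rm col}$. Since $\hat H_k(e_k)\ge0$ for every $k$, Corollary 2 and (17) give

$$c_\epsilon\omega\le\hat\delta D\le C\omega,\qquad Dg(\sqrt\ell)\le C\omega,\qquad mD\le C\ell\omega. \tag{22}$$

Put $\zeta=\epsilon/3$ and $S=S_\zeta$.

**Step 1: cameras outside $S$.** We claim that

$$\hat H_i(v)\ge\frac{\sigma\zeta}8\,\omega\|v\|\qquad\text{for all } i\notin S\text{ and all }v. \tag{23}$$

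Let $\|v\|=1$, and apply Theorem 5 with a small $\eta$ to be chosen. If $(i,v)$ is not radial, then (23) follows from $\omega=o(mD)$.

Let $(i,v)$ be radial. Since $\alpha_i^2+\beta_i^2\le2-2\zeta$, Lemma 3(2), with parameter $\zeta$, provides a camera $k$ with

$$\alpha_k\ge\max(\alpha_i,\zeta/4),\qquad \beta_k\le-|\beta_i|-\zeta/4.$$

The pair $(k,e_k)$ is radial for large $n$, and $g(r_i)\ge g(r_k)$. Theorem 5 gives

$$\begin{aligned}0\le\hat H_k(e_k)&\le(1+\eta)Dg(r_k)-|\xi_i|-\sigma\zeta\omega/4+\eta\omega+\hat\delta(s+\eta)D,\\ \hat H_i(v)&\ge(1-\eta)Dg(r_k)-|\xi_i|-\eta\omega+\hat\delta(s-\eta)D.\end{aligned}$$

Subtracting, we get

$$\hat H_i(v)\ge\sigma\zeta\omega/4-2\eta\big(Dg(r_k)+\omega+\hat\delta D\big).$$

By (22), the expression in parentheses is at most $C\zeta^{-2}\omega$. A sufficiently small $\eta$ yields (23).

**Step 2: these cameras coincide.** Let $T=T_0\cup S$, so that $|T|\le2n/\ell^3$. Let $t$ be a solution, translated so that $\sum_{i\notin T}t_i=0$, and put $y=t_{S^c}$. By Lemma 1, Jensen's inequality on $T^c$ and (22),

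$$\bar F(y_{T^c})+\hat\delta\bar R(y_{T^c})\ge c_\epsilon\omega\|y_{T^c}\|_1.$$

Apply (18) to $\hat H$ and $y$, with $\Lambda=3m$. By (22), $\Lambda p|T|=o(\omega)$. Using (23) on $T\setminus S$, we obtain $\hat H(y)\ge c_\epsilon\omega\|y\|_1$.

Only edges between $S$ and $S^c$ contribute to $\hat H(t)-\hat H(t_S)-\hat H(y)$. By (11) and Lemma 3(3), their total contribution is at most $o(\omega)\|y\|_1$ in absolute value. Hence

$$0=\hat H(t)\ge\hat H(t_S)+(c_\epsilon-o(1))\,\omega\|y\|_1.$$

Since $\hat H(t_S)\ge0$, we conclude that $y=0$. All cameras outside $S$ coincide, and $|S|\le n^\epsilon$.

As $t$ is supported on $S$, we have $|\langle t,t^\circ\rangle|\le C\sqrt{|S|\ell}\,\|t\|_2$. Centering $t$ preserves this inner product and changes $\|t\|_2$ by a factor $1-o(1)$. The NRMSE is therefore $1-o(1)$.

**Step 3: only one camera is separated.** If $p\le n^{-\epsilon}$, then $S$ contains no edge. Hence $0=\hat H(t)=\sum_{i\in S}\hat H_i(t_i)$, and all terms are nonnegative. Every $i$ with $t_i\ne0$ thus satisfies

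$$\mu_i:=\max_{\|v\|=1}\frac{L_i(v)}{R_i(v)}=\frac{m+\hat\delta}s>0.$$

Appendix C shows that w.h.p. no two cameras have the same positive value of $\mu_i$. Since $t\ne0$, exactly one $t_i$ is nonzero. This concludes the proof of Theorem 1. ∎

### 2.5 Novelties of This Paper

**Cancellation among corrupted edges:** The arguments of [7, 11] bound each corrupted edge by its worst possible effect. We instead combine the objective and the constraint into $F=mR-sL$. For isotropic errors, the ground truth minimizes the expectation of every term of $F$. This is why the outliers may form an overwhelming majority.

**Reduction to one camera:** Single vertices determine the thresholds of several discrete recovery problems, such as that of [1]. Theorem 4 gives a version of this principle for nonsmooth costs on unbounded configurations. Its discretization is in the spirit of the spectral estimates of [5]. Lemma 2 adapts the idea of propagating rotations through triangles from [7].

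**The shape of the failed solution:** A descent direction shows only that the ground truth is not optimal. We identify the optimum by comparing every ordinary camera with a more extreme one. The resulting margin in (23) forces the ordinary cameras to coincide exactly.

## 3 Proof of Theorem 4

### 3.1 Preliminaries

**Lemma 4.** *Let $h_1,\dots,h_{n-1}$ be independent random 2-Lipschitz functions on $\mathbb R^3$ that vanish at 0. Let $A_1,\dots,A_{n-1}$ be independent Bernoulli($p$) variables, independent of these functions. Put $Z(v)=\sum_j(A_jh_j(v)-p\,\mathbb Eh_j(v))$. For any $v_0\in\mathbb R^3$, $\rho>0$ and $1\le y\le D$, with probability at least $1-e^{-y}$,*

$$\sup_{\|v-v_0\|\le\rho}|Z(v)-Z(v_0)|\le C\rho\sqrt{Dy}.$$

*Proof.* For $k\ge1$, take a $\rho2^{-k}$-net of the ball with at most $27\cdot8^k$ points. At level zero take $\{v_0\}$. Link each point to a nearest point of the preceding net.

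Apply (9) with $y+7k$ to the increments along the links of level $k$. With total failure probability at most $e^{-y}$, all these increments are at most $C\rho2^{-k}(\sqrt{D(y+7k)}+y+7k)$. Summing over $k$ and using the continuity of $Z$ proves the lemma. ∎

### 3.2 Details of Proof

Condition on the locations. Lemma 4 with $v_0=0$, $\rho=1$ and $y=3\ell$ gives the first bound of part 1, by homogeneity and a union bound. Let $T_0$ consist of the cameras at which the conclusion of Lemma 4 with $y=\sqrt\ell$ fails for one of the three sums. Then $\mathbb E|T_0|\le3ne^{-\sqrt\ell}$, and Markov's inequality completes part 1.

For part 2, put $h^\sharp_{ij}(t)=h_{ij}(t_i-t_j)-h_{ij}(t_i)-h_{ij}(-t_j)$. The expression in (15) is

$$W(t)=\sum_{i<j}\big(A_{ij}h^\sharp_{ij}(t)-p\,\mathbb Eh^\sharp_{ij}(t)\big).$$

The function $h^\sharp_{ij}$ is 4-Lipschitz in each of $t_i$ and $t_j$. It vanishes if either of these vectors is zero.

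By homogeneity, we may assume that the absolute values of the $3n$ coordinates of $t$ sum to $1/2$. It then suffices to prove $|W(t)|\le C(\sqrt D+\ell)$. For $0\le k\le k_1=\lceil2\log_2n\rceil$, let $t^{(k)}$ be obtained by rounding each coordinate toward zero to a multiple of $2^{-k}$. Then $t^{(0)}=0$, the configuration $t^{(k-1)}$ is a rounding of $t^{(k)}$, and $|W(t)-W(t^{(k_1)})|\le C$.

Let $\mathcal N_k$ consist of the configurations whose coordinates lie in $2^{-k}\mathbb Z$ and have absolute values summing to at most 1. For $z\in\mathcal N_k$, let $N(z)$ be the number of cameras with $z_i\ne0$. Then $N(z)\le M_k:=\min(n,2^k)$. Counting signs and absolute values gives

$$|\mathcal N_k|\le2^{\min(3n,2^k)}\binom{3n+2^k}{2^k},\qquad \log|\mathcal N_k|\le CM_k\big(1+|\log(2^k/n)|\big).$$

For large $n$, the number of $z\in\mathcal N_k$ with $N(z)=N$ is at most $n^N(2^{k+1}+1)^{3N}\le n^{8N}$. Consequently, the numbers

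$$y_k(z)=\min\{\log|\mathcal N_k|+\ell,\ 9N(z)\ell\}$$

satisfy $\sum_{z\in\mathcal N_k\setminus\{0\}}e^{-y_k(z)}\le3/n$.

Only pairs with both cameras in the support of $z$ contribute to $W(z)-W(z^{(k-1)})$. Their contributions are independent and centered. Each is bounded by $C2^{-k}$ and has variance at most $Cp4^{-k}$. Apply (9) with $y_k(z)$. With probability $1-O(\ell/n)$, for all $1\le k\le k_1$ and $z\in\mathcal N_k$,

$$|W(z)-W(z^{(k-1)})|\le C2^{-k}M_k\sqrt{p(\log|\mathcal N_k|+\ell)}+C2^{-k}N(z)\ell. \tag{24}$$

Take $z=t^{(k)}$ and sum over $k$. With $x_k=2^k/n$, the first terms sum to at most

$$C\sqrt{pn}\sum_k\min\big(x_k^{1/2},x_k^{-1}\big)\sqrt{1+|\log x_k|}+Ck_1\sqrt{p\ell}\le C\sqrt D.$$

The second terms sum to at most $C\ell$, because

$$\sum_k2^{-k}N(t^{(k)})\le\sum_i\ \sum_{k:\,2^{-k}\le\|t_i\|}2^{-k}\le2\|t\|_1\le1.$$

This proves (15). ∎

## 4 Proofs of Theorem 5 and Lemma 3

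### 4.1 Expected Costs

Fix $x=re$, where $e$ is a unit vector, and fix a unit vector $v$. Let $Y\sim N(0,I)$, let $\gamma^*=(x-Y)/\|x-Y\|$, and let $\phi$ be the angle between $v$ and $\gamma^*$. Note that

$$\|\gamma^*-e\|\le2\|Y\|/r. \tag{25}$$

Let $\chi$ be the length of a standard Gaussian vector in the plane, so that $\mathbb E\chi=\sqrt{\pi/2}$ and $\mathbb E\chi^2=2$. We claim that when $r$ exceeds a constant depending on $\eta$ and $K$,

$$m\,\mathbb E\psi(\phi)\ge(1-\eta)g(r)\ \text{ for all }v,\qquad m\,\mathbb E\psi(\phi)\le(1+\eta)g(r)\ \text{ for }v=e. \tag{26}$$

We also claim the same bounds with $\theta\sin\phi$ and $g_0$ in place of $\psi(\phi)$ and $g$.

The variable $\|v\times(x-Y)\|$ is the length of a shifted standard planar Gaussian vector. Such a vector is less likely to lie in a disc about the origin than an unshifted one [2], so this variable stochastically dominates $\chi$. For $M>0$ put

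$$X=\frac{\min(\|v\times(x-Y)\|,M)}{r+M}\,I(\|Y\|\le M),$$

where $I$ denotes the indicator function. Then $X\le\min(\sin\phi,M/r)$ and, for $k=1,2$,

$$\mathbb EX^k\ge\frac{\mathbb E\min(\chi,M)^k-M^k\Pr(\|Y\|>M)}{(r+M)^k}. \tag{27}$$

For fixed $M$ and large $r$, we have $\psi(\phi)\ge(1-\eta/2)(\theta X+\kappa X^2/4)$. When $\phi$ is below a small constant, this follows from the expansion in (12). Otherwise it follows from $\psi(\phi)\ge c\phi^2$ and $X\le M/r$. Choosing first $M$ and then $r$ large proves both lower bounds.

If $v=e$ and $\|Y\|\le\sqrt r$, then $\phi\le\tan\phi\le\|e\times Y\|/(r-\sqrt r)$. The complementary event has probability $o(r^{-3})$. Thus, as $r\to\infty$, $\mathbb E\phi^k\le(1+o(1))r^{-k}\mathbb E\chi^k$ for $k=1,2,9/4$. Together with (12) and $\kappa\ge c$, this proves both upper bounds.

Finally, suppose that $r<1/\rho$, or that $v$ is farther than $\rho$ from both $e$ and $-e$. Then

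$$\mathbb E\sin\phi\ge\mathbb E\sin^2\phi\ge c_\rho. \tag{28}$$

For $r\le8/\rho$, this follows from (27). For $r>8/\rho$, it follows from (25) on the event $\|Y\|\le2$.

### 4.2 Proof of Theorem 5

Fix $i$ and condition on $t_i^*$ only. For $H\in\{R,F,F'\}$, the function $H_i$ is then a sum of $n-1$ independent terms. Let $Z(v)=H_i(v)-\mathbb E[H_i(v)\mid t_i^*]$. By Lemma 4, with probability $1-O(n^{-3})$,

$$|Z(v)|\le C\omega\ \text{ if }\|v\|\le1,\qquad |Z(v)-Z(\pm e_i)|\le C\rho\omega\ \text{ if }\|v\mp e_i\|\le\rho. \tag{29}$$

The conditional means of $F_i(v)$ and $F_i'(v)$ are $mD\,\mathbb E\psi(\phi)$ and $m\theta D\,\mathbb E\sin\phi$. Part 1 thus follows from (12), (28) and (29). For a radial pair, (25) shows that the conditional mean of $R_i(v)$ is $(s+O(\rho))D$. This gives the assertion about $R_i$ when $\rho$ is small.

By homogeneity,

$$f_{ij}(\gamma^*_{ij})=f'_{ij}(\gamma^*_{ij})=-f'_{ij}(-\gamma^*_{ij})=m\sin\Theta_{ij}-s\cos\Theta_{ij}.$$

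For $H=F$ or $F'$, the variable $Z(e_i)-\xi_i$ is therefore the centered sum of the terms $A_{ij}(h_{ij}(e_i)-h_{ij}(\gamma^*_{ij}))$. These terms are bounded. If $r_i\ge1/\rho$, their total variance is at most $C\rho^2D$ by (25). By (9), with probability $1-O(n^{-3})$,

$$|Z(e_i)-\xi_i|\le C(\rho\omega+\ell).$$

For $H=F'$, the same argument bounds $|Z(-e_i)+\xi_i|$.

For small $\rho$, these estimates, (26) and (29) prove part 2, except for (19) when $H=F$ and $v$ is near $-e_i$. In that case $\phi\ge\pi/2$ with probability at least $1/2$. Hence $F_i(v)\ge cmD-C\omega$, with $c$ independent of $\rho$. Since $g(r_i)\le Cm\rho$, (19) holds in this case too. A union bound over $i$ concludes the proof. ∎

### 4.3 Proof of Lemma 3

Let $X$ be a sum of independent centered variables bounded by 1, with total variance $v$. If $y/\sqrt v\to\infty$ and $y/v\to0$, then

$$\Pr(X>y)=\exp\big(-(1+o(1))y^2/(2v)\big). \tag{30}$$

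The upper bound is Bernstein's inequality, and the lower bound is Kolmogorov's converse exponential inequality [9, Lemma 8.1].

For fixed $\alpha,\beta\ge0$, we have $\Pr(\alpha_i\ge\alpha)=n^{-\alpha^2/2+o(1)}$, and (30) gives $\Pr(|\beta_i|\ge\beta)\le n^{-\beta^2/2+o(1)}$. The two variables are independent. Covering the exterior of a disc by finitely many quadrants with corners on a fine grid gives, for fixed $a>0$,

$$\Pr(\alpha_i^2+\beta_i^2\ge2a)\le n^{-a+o(1)}. \tag{31}$$

A union bound proves part 1. Markov's inequality proves the bound on $|S_\eta|$.

For part 2, a finite grid reduces the claim to one fixed pair $\alpha,\beta>0$ with $\alpha^2+\beta^2<2$. Choose $\beta'>\beta$ with $\alpha^2+\beta'^2<2$. W.h.p. the set $V=\{k:\alpha_k\ge\alpha\}$ has size $n^{1-\alpha^2/2+o(1)}$. Condition on the locations. By (9), w.h.p. the edges inside $V$ contribute at most $C(\sqrt{p|V|\ell}+\ell)=o(\omega)$ in absolute value to every $\xi_k$.

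The contributions of the edges leaving $V$ are independent for different $k\in V$. By (30), each is below $-\beta'\sigma\omega$ with probability $n^{-\beta'^2/2+o(1)}$. The expected number of such $k$ tends to infinity, so w.h.p. one exists. This proves part 2.

It remains to consider the edges that meet $S_\eta$. If $p>n^{-3\eta}$, then $|S_\eta|=o(\omega)$ and we are done. Suppose that $p\le n^{-3\eta}$. Fix a bounded number of vertices and condition on the edges among them. Deleting the contributions of these edges changes each $\beta_i$ by $o(1)$ and makes the pairs $(\alpha_i,\beta_i)$ of these vertices independent. The proof of (31) shows that any given $k$ of them lie in $S_\eta$ with conditional probability at most $n^{-k(1-\eta)+o(1)}$.

The expected number of edges inside $S_\eta$ is thus at most $pn^{2\eta+o(1)}=o(1)$. For $k=\lceil1/\eta\rceil$, the expected number of vertices with at least $k$ neighbors in $S_\eta$ is at most $n(pn^{\eta+o(1)})^k=o(1)$. ∎

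## 5 Proofs of Theorems 2 and 3

### 5.1 Preliminaries

Write $\Phi=|E|-L+U$, where $U$ is the edge sum with costs

$$u_{ij}(z)=\min_{\alpha\ge1}\|z-\alpha\gamma_{ij}\|-1+\langle\gamma_{ij},z\rangle.$$

These costs are convex and 2-Lipschitz, and they have bounded Hessians on $\|z\|\le1/2$. Put $a=1-\langle\gamma_{ij},z\rangle$ and $b=\|\gamma_{ij}\times z\|$. Then $u_{ij}(z)=\sqrt{a^2+b^2}-a$ if $a\ge0$, and $u_{ij}(z)\ge b$ otherwise. Hence

$$\frac{\|\gamma_{ij}\times z\|^2}{2(1+\|z\|)}\le u_{ij}(z)\le\frac{\|\gamma_{ij}\times z\|^2}{2(1-\|z\|)}, \tag{32}$$

where the upper bound is asserted only for $\|z\|<1$. We also have

$$u_{ij}(v-z)-u_{ij}(-z)\ge u_{ij}(v)-C\min(1,\|v\|)\|z\|. \tag{33}$$

This follows from the Hessian bound when $\|v\|,\|z\|\le1/4$, and from (11) otherwise.

Let $Q(t)=\sum_{ij\in E}\|\gamma_{ij}\times t_{ij}\|^2$. Given the locations, its matrix is a sum of independent positive semidefinite matrices of norm at most 2. The expectation of this sum has norm at most $pn$. The matrix Bernstein inequality [17] states that (9) holds in operator norm for sums of independent centered symmetric $N\times N$ matrices $X_k$, with $v=\|\sum_k\mathbb EX_k^2\|$ and with the probability multiplied by $N$. Thus w.h.p. $Q(t)$ differs from its conditional expectation by at most $C\omega\|t\|_2^2$ for all $t$.

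For centered $t$, we have $\sum_{i<j}\|t_{ij}\|^2=n\|t\|_2^2$. Lemma 1 therefore gives

$$cD\|t\|_2^2\le Q(t)\le2D\|t\|_2^2. \tag{34}$$

If $\mathbb E\cos^2\Theta\to1/3$, then formula (39) in Appendix A gives the sharper estimate $Q(t)=(\frac23+o(1))D\|t\|_2^2$.

The configuration $\Gamma$ is centered, and $\|\Gamma_i\|\le1$. By Theorem 4,

$$L(t)=mD\langle\Gamma,t\rangle+O(\omega\|t\|_1). \tag{35}$$

Appendix D shows that, in probability,

$$\frac{\langle\Gamma,t^\circ\rangle}n\to\frac2{\sqrt\pi},\qquad \frac{\|\Gamma\|_2^2}n\to\frac{2\sqrt3}\pi-\frac23,\qquad \frac{\|t^\circ\|_2^2}n\to3. \tag{36}$$

### 5.2 Proof of Theorem 2

Since $\Phi\ge R$, solutions exist by (16). Let $t$ be one, and put $a_i=\|t_i\|$. From $R(t)\le\Phi(0)=|E|$ we get $\|t\|_1\le Cn$.

**Step 1: a bound at each camera.** Let $\nu_i=m+(Aa)_i/D$. We claim that $a_i\le C\nu_i$. By translation invariance, $t_i$ minimizes the convex function

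$$\varphi(v)=\sum_{j\sim i}u_{ij}(v-t_j)-L_i(v).$$

For $\|v\|\le1$, (32) and (16) give $U_i(v)\ge R_i(v)^2/(8D)\ge cD\|v\|^2$. By (33),

$$\varphi(v)-\varphi(0)\ge cD\|v\|^2-CD\nu_i\|v\|\qquad\text{for }\|v\|\le1.$$

If $\nu_i$ is below a small constant, the right side is positive on the unit sphere. Convexity then gives $a_i\le1$, and the same inequality gives $a_i\le C\nu_i$. Otherwise, combine (33) with $U_i(v)-L_i(v)\ge R_i(v)-2D$. This gives $a_i\le C(1+\nu_i)$, which again proves the claim.

**Step 2: the scale of the solution.** By Step 1 and (10),

$$a_i\le M+z_i,\qquad M=C(m+\|t\|_1/n),\qquad \|z\|_2\le CD^{-1/2}\|t\|_2. \tag{37}$$

Let $V=\{i:a_i>2M\}$. Then $\|t_V\|_2\le2\|z\|_2=o(1)\|t\|_2$. The edges that meet $V$ contribute at most $8D\|t_V\|_2^2$ to $Q(t)$. All other edges have $\|t_{ij}\|\le4M$. By (32),

$$U(t)\ge\frac{Q(t)-o(D)\|t\|_2^2}{2(1+4M)}. \tag{38}$$

Since $M\le C$, the right side is at least $cD\|t\|_2^2$. On the other hand, $\Phi(t)\le\Phi(0)$ gives $U(t)\le L(t)\le2mD\sqrt n\|t\|_2$. Hence $\|t\|_2\le Cm\sqrt n$ and $M\le Cm$.

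**Step 3: absence of collapse.** By (32) and (34)–(36), $\Phi(m\Gamma/4)\le|E|-cm^2Dn$. Since $U\ge0$, it follows that $L(t)\ge cm^2Dn$. By (35),

$$\|t\|_1\ge\langle\Gamma,t\rangle\ge cmn.$$

Together with Step 2, this proves the correlation bound and shows that $\|t\|_2\ge cm\sqrt n$.

For the assertion about balls, let $y=\sqrt n\,t/\|t\|_2$. Then $\|y\|_1\ge cn$. As $y$ is centered, $\sum_i\|y_i-b\|\ge\|y\|_1/2$ for every $b$. Suppose that a ball of radius $\delta\le1/2$ about $b$ contains at least $(1-\delta)n$ of the points $y_i$. Then $\|b\|\le3$, and the Cauchy–Schwarz inequality bounds this sum by $(\delta+4\sqrt\delta)n$. This is impossible for a sufficiently small constant $\delta$, which proves part 1.

**Step 4: bias.** The optimal scale $\lambda$ in the NRMSE satisfies $\lambda\|t\|_2\le\|t^\circ\|_2$, so $\lambda\le C/m$. By (37), $\lambda a_i\le C_1+\lambda z_i$ for a constant $C_1$, and $\|\lambda z\|_2=o(\sqrt n)$. W.h.p. at least $cn$ cameras have $\|t_i^\circ\|\ge C_1+1$. Thus $\|\lambda t-t^\circ\|_2\ge c\sqrt n$, which proves part 2.

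**Step 5: the limit.** Under the assumptions of part 3, $M\to0$. Put $y=\frac32m\Gamma$. By (38), (35) and the sharper estimate for $Q$,

$$\begin{aligned}\Phi(t)-|E|&\ge\frac D3\|t\|_2^2-mD\langle\Gamma,t\rangle-o(m^2Dn)\\&=\frac D3\|t-y\|_2^2-\frac D3\|y\|_2^2-o(m^2Dn).\end{aligned}$$

The upper bound in (32) gives $\Phi(y)-|E|\le-\frac D3\|y\|_2^2+o(m^2Dn)$. Since $\Phi(t)\le\Phi(y)$, we obtain $\|t-y\|_2=o(m\sqrt n)$. By (36),

$$\operatorname{NRMSE}(t)^2=1-\frac{\langle\Gamma,t^\circ\rangle^2}{\|\Gamma\|_2^2\|t^\circ\|_2^2}+o(1)=1-\frac2{3\sqrt3-\pi}+o(1).$$

This concludes the proof. ∎

### 5.3 Proof of Theorem 3

The left side of (15) vanishes for the linear function $L$. For $F=mR-sL$, the right side of (15) may therefore be multiplied by $m$. Theorem 4 and the Cauchy–Schwarz inequality give

$$|F(t)-\bar F(t)|\le C\big(\omega\ell^{-1/4}+m(\sqrt D+\ell)\big)\sqrt n\,\|t\|_2=o(m\tau D)\sqrt n\,\|t\|_2.$$

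Let $t$ be a solution, rescaled so that $L(t)=L(t^\circ)$. Comparing its objective with that of $t^\circ$ gives

$$F(t)+m\tau D\sqrt n\|t\|_2\le F(t^\circ)+m\tau D\sqrt n\|t^\circ\|_2.$$

Since $\bar F(t^\circ)=0$, it follows that

$$\bar F(t)+(1-o(1))\,m\tau D\sqrt n\|t\|_2\le(1+o(1))\,m\tau D\sqrt n\|t^\circ\|_2.$$

As $\bar F\ge0$ and $\tau\to0$, we have $\|t\|_2\le(1+o(1))\|t^*\|_2$ and $\bar F(t)=o(mDn)$. Corollary 1, with $\lambda=1$, yields $\langle t-t^*,t^*\rangle=o(n)$. Therefore

$$\|t-t^*\|_2^2=\|t\|_2^2-\|t^*\|_2^2-2\langle t-t^*,t^*\rangle\le o(n).$$

This concludes the proof. ∎

## Appendix A: The Expected Cost of an Edge

We prove Lemma 1. Drop the edge indices and let $\|z\|=1$. By (4), $\mathbb E\gamma=m\gamma^*$ and

$$\mathbb E\gamma\gamma^T=(\mathbb E\cos^2\Theta)\,\gamma^*\gamma^{*T}+\tfrac12(\mathbb E\sin^2\Theta)(I-\gamma^*\gamma^{*T}). \tag{39}$$

Hence $\mathbb E\|\gamma\times z\|\ge\mathbb E\|\gamma\times z\|^2\ge\min(s^2,1/2)$. Integrating the tail bound in (6) gives $\mathbb E[1/\sin\Theta;\,0<\sin\Theta\le\tau]\le2K\tau$. In particular, $s\le\kappa\le2K$.

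The vectors $\sin\Theta\,\gamma^*-\cos\Theta\,w$ and $\gamma^*\times w$ form an orthonormal basis of $\gamma^\perp$. The components of $z$ along them are

$$a=\cos\phi\sin\Theta-\sin\phi\cos\Theta\cos\Omega,\qquad b=\sin\phi\sin\Omega,$$

where $\Omega$ is a uniform angle independent of $\Theta$. Since $\mathbb Ea=s\cos\phi$, we have $\mathbb Ef(z)=m\psi(\phi)$ with

$$\psi(\phi)=\mathbb E\big[\sqrt{a^2+b^2}-a\big].$$

The integrand is at least $b^2/2$, so $\psi(\phi)\ge\frac14\sin^2\phi$. For $\phi\ge\pi/2$, we also have $\psi(\phi)\ge\mathbb E\|\gamma\times z\|\ge c$. These bounds prove the first part of (12).

For the expansion, it suffices to consider small $\phi$. Put $\tau=\phi^{3/4}$ and distinguish three events.

1. The event $\Theta=0$ contributes $\theta\sin\phi$.
2. On $0<\sin\Theta\le\tau$, the integrand is $O(\tau)$. By (6), this event contributes $O(\tau^3)=O(\phi^{9/4})$.
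3. On $\sin\Theta>\tau$, the integrand equals $b^2/(\sqrt{a^2+b^2}+a)=(1+O(\phi^{1/4}))\,b^2/(2\sin\Theta)$. This event contributes $\frac\kappa4\sin^2\phi+O(\phi^{9/4})$.

Adding the three contributions proves the lemma. ∎

## Appendix B: Quantitative Parallel Rigidity

We prove Lemma 2. Fix an equilateral triangle of side 1 centered at the origin, and take the balls of radius $1/10$ about its vertices. W.h.p. each ball contains at least $cn$ cameras of every admissible set $V$. The triangle has width $\sqrt3/2$, so every line is at distance at least $1/4$ from one of the balls.

Put $\eta_{ij}=\|\gamma^*_{ij}\times t_{ij}\|$ and $\eta_{ii}=0$, and let $\Sigma$ be the sum of $\eta_{ij}$ over the pairs in $V$. Averaging over the choice of one camera of $V$ in each ball, we find three cameras, which we label $1,2,3$, such that

$$\eta_{12}+\eta_{13}+\eta_{23}\le C\Sigma/n^2,\qquad \sum_{i\in V}(\eta_{i1}+\eta_{i2}+\eta_{i3})\le C\Sigma/n.$$

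Choose $\lambda$ and $b$ so that $y=t-\lambda t^*-b$ satisfies $y_1=0$ and $y_2\perp\gamma^*_{12}$. Replacing $t$ by $y$ does not change any $\eta_{ij}$. We have

$$\|y_2\|=\eta_{12},\qquad \|\gamma^*_{13}\times y_3\|=\eta_{13},\qquad \|\gamma^*_{23}\times y_3\|\le\eta_{23}+\eta_{12}.$$

The angle between $\gamma^*_{13}$ and $\gamma^*_{23}$ is bounded away from $0$ and $\pi$. Therefore $\|y_k\|\le C\Sigma/n^2$ for $k=1,2,3$.

For any other $i\in V$ with $y_i\ne0$, consider the line through $t_i^*$ with direction $y_i$. Some $k\le3$ satisfies $\|(t_i^*-t_k^*)\times y_i\|\ge\|y_i\|/4$. Since $\|t_i^*-t_k^*\|\le1+r_i$,

$$\frac{\|y_i\|}{1+r_i}\le4\sum_{k=1}^3(\eta_{ik}+\|y_k\|).$$

Summing over $i\in V$ proves the lemma. ∎

## Appendix C: On Uniqueness of the Separated Camera

Assume $p\le1/2$. Since $D/\ell\to\infty$, w.h.p. the following holds for all $i\ne j$: vertex $i$ has two neighbors $k,k'$ that are neither equal nor adjacent to $j$. Fix such a graph and such vertices. We show that $\Pr(\mu_i=\mu_j>0)=0$.

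Condition on all locations except $t_k^*$ and $t_{k'}^*$, and on the directions of all edges that avoid $k$ and $k'$. This determines $\mu_j$. The pair $(\gamma_{ik},\gamma_{ik'})$ still has a density on $S^2\times S^2$. Indeed, the corresponding true directions have a joint density, and the transition (4) preserves the uniform measure.

Where $\gamma_{ik}$ and $\gamma_{ik'}$ are not parallel, $\mu_i$ is a finite semialgebraic function of this pair. A semialgebraic set with empty interior has measure zero. It therefore suffices to show that $\mu_i$ cannot equal a constant $\mu>0$ on an open set.

Suppose that it does. At a point of this set, take a unit vector $v$ with $L_i(v)=\mu R_i(v)$. One of the two directions makes an angle $\phi\in(0,\pi)$ with $v$. Its contribution to $L_i(v)-\mu R_i(v)$ is $\cos\phi-\mu\sin\phi$, which has no local maximum in $(0,\pi)$. An arbitrarily small change of this direction thus gives $\mu_i>\mu$, a contradiction. ∎

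## Appendix D: The Spatial Ranks of Gaussian Locations

We prove (36). Its last limit is immediate. The law of large numbers for U-statistics gives

$$\frac{\langle\Gamma,t^\circ\rangle}n\to\frac12\mathbb E\|t_{12}^*\|=\frac2{\sqrt\pi},\qquad \frac{\|\Gamma\|_2^2}n\to\mathbb E\langle\gamma^*_{12},\gamma^*_{13}\rangle.$$

The vectors $X=t^*_{12}/\sqrt2$ and $X'=t^*_{13}/\sqrt2$ are standard Gaussian, and their corresponding coordinates have correlation $1/2$. A Gaussian integral gives

$$\mathbb E\Big[\langle X,X'\rangle\,e^{-(a^2\|X\|^2+b^2\|X'\|^2)/2}\Big]=\frac32\Big(1+a^2+b^2+\frac34a^2b^2\Big)^{-5/2}.$$

Use $\|X\|^{-1}=\sqrt{2/\pi}\int_0^\infty e^{-a^2\|X\|^2/2}\,da$ and the same formula for $X'$. Integrating over $b$ and substituting $y=a/\sqrt{1+a^2}$, we obtain

$$\mathbb E\langle\gamma^*_{12},\gamma^*_{13}\rangle=\frac2\pi\int_0^\infty\frac{da}{(1+a^2)^2\sqrt{1+3a^2/4}}=\frac2\pi\int_0^1\frac{1-y^2}{\sqrt{1-y^2/4}}\,dy=\frac{2\sqrt3}\pi-\frac23.$$

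This proves (36). ∎
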